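# Euler fitting for analytic optimization problems with degenerate constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The local theory of stabilized Newton-type methods for degenerate constraints requires a dual starting point near a noncritical Lagrange multiplier, and the usual stabilization rules and rank tests depend on how the constraints are scaled. We propose a local method for real-analytic equality-constrained problems that has neither feature. For $n$ variables and $l$ constraints, linearly independent as functions, an iteration evaluates the problem functions and their first derivatives at $2n+l+2$ points. It then fits Euler's identity for homogeneous functions to these data by linear least squares. Our results hold in exact arithmetic, for almost every sampling pattern, when the sampling ball is small and contains the solution. First, without any regularity or second-order assumption, the eigenvalues of the fitted matrix round to the orders of vanishing of the constraints. This gives the rank of the Jacobian at the solution exactly, and the degeneracy subspace up to an error of the order of the radius. Second, whatever these orders are, the iterates converge R-quadratically if the lowest-order Taylor terms admit no translation symmetry. This condition follows from the existence of one noncritical multiplier, from the Fritz John second-order sufficient condition, and from $p$-regularity of degenerate constraints. It can also hold when every multiplier is critical. The iterates are unchanged by any nonsingular linear recombination of the constraints.

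**Keywords** degenerate constraints · degeneracy subspace · critical Lagrange multiplier · rank identification · invariance · quadratic convergence

## 1 Introduction

Sequential quadratic programming (SQP) usually loses its superlinear rate when the Jacobian of the constraints is rank deficient at the solution. The accepted explanation is that critical Lagrange multipliers attract the dual iterates [7]. Wright's stabilized SQP method [18] recovers the rate when it is started near a multiplier satisfying the second-order sufficient condition [3] or, for equality constraints, near a noncritical one [6]. A recent refinement with Q-quadratic primal convergence [19] rests on the same assumptions.

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}$$

with $x\in\mathbb R^n$ and $h(x)\in\mathbb R^l$. Put $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and $\Phi=(\partial L/\partial x,\,h)$. A stabilized step $(\xi,\eta)$ from $(x,\lambda)$ solves

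$$\frac{\partial^2L}{\partial x^2}(x,\lambda)\xi+h'(x)^{\mathrm T}\eta=-\frac{\partial L}{\partial x}(x,\lambda),\qquad h'(x)\xi-\sigma P\eta=-h(x). \tag{2}$$

The standard choice is $P=I$ and $\sigma=\|\Phi(x,\lambda)\|$. It often produces many short steps before fast convergence begins. Izmailov and Uskov [8] attributed this to stabilization in directions where none is needed. In their subspace-stabilized SQP method, $P$ approximates the projector onto the *degeneracy subspace* $\ker h'(\bar x)^{\mathrm T}$ of the solution $\bar x$. They obtain $P$ by Gaussian elimination on $h'(x)$, stopped when the remaining rows have norm at most $\tau\|\Phi(x,\lambda)\|^\theta$, where $\tau>0$ and $0<\theta<1$.

Three difficulties remain. The rank test depends on the units of $h$, and rescaling can bring back arbitrarily many short steps (Example 1 below). The test usually fails near a critical multiplier, as noted in [8]. Finally, the theory does not apply if all multipliers are critical.

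Other approaches have their own costs. The defining systems of [5] need a rank estimate and a suitable multiplier. Anitescu's method [1] needs the Mangasarian–Fromovitz condition and quadratic growth, and its subproblems have quadratic constraints. The $p$-factor methods [15,17] and deflation [4,11,12] use derivatives whose order grows with the degeneracy, and they need to know or estimate its structure. The procedure in [4] takes no tolerance as input, but its decisions rest on singular values, which change when the equations are recombined.

Our starting point is Euler's identity: a function $u$ that is homogeneous of degree $p$ about $\bar x$ satisfies $u'(y)(y-\bar x)=p\,u(y)$. After an unknown constant recombination, analytic constraints have linearly independent homogeneous leading terms at $\bar x$. Hence

$$h'(y)(y-\bar x)\approx\Lambda^{\mathrm T}h(y) \tag{3}$$

for a constant matrix $\Lambda$ with positive integer eigenvalues. The degeneracy subspace is the sum of the eigenspaces of $\Lambda$ for the eigenvalues $2,3,\dots$. Moreover, *relation (3) is linear in the unknown pair $(\bar x,\Lambda)$*. The solution and its degeneracy can therefore be estimated together by least squares. For the mapping $(1,f,h)$, the same relation yields the Lagrange multipliers through an invariant subspace, so no multiplier has to be selected or stabilized.

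We prove the following for analytic data and almost every pattern of $2n+l+2$ sample points in a small ball containing $\bar x$.

- The fitted eigenvalues identify $\operatorname{rank}h'(\bar x)$ and all orders of vanishing, with no regularity assumption (Theorem 3).
- The iteration converges R-quadratically if a subspace $Z$, determined by the leading Taylor terms, is trivial (Theorem 1). Proposition 3 derives this condition from the usual ones. Theorem 2 covers manifolds of solutions that are tangent to $Z$ and along which the orders are constant.
- The iterates, and thus the region of convergence, do not depend on how the constraints are scaled or linearly recombined.

In particular, a fixed number of first-order evaluations per step gives quadratic convergence for degeneracy of arbitrarily high, unknown order, provided $Z=\{0\}$. We know of no published method for (1) with this property.

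The ingredients have precedents. Schröder's iteration [14] achieves quadratic convergence at a scalar root of unknown multiplicity. Fitting Euler's identity to a sampled field in order to locate its source is known in geophysics as Euler deconvolution [13,16]. A leading exponent is estimated along a homotopy path in [9]. Our fitted matrix is a least-squares compression of a vector field to a space of functions, as in [10]. The subspace $Z$ is akin to the directrix of a tangent cone in resolution of singularities.

Throughout, $f$ and $h$ are real analytic on a connected open neighborhood of a feasible point $\bar x$. We assume that $h_1,\dots,h_l$ are linearly independent *as functions*. This only means that constraints which are constant linear combinations of the others have been deleted; redundancies such as $h_2=e^{x_1}h_1$ are allowed.

The point $\bar x$ is *stationary* if it has a multiplier, that is, a vector $\bar\lambda$ with $\Phi(\bar x,\bar\lambda)=0$. A multiplier is *critical* if some nonzero $\xi\in\ker h'(\bar x)$ satisfies $\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda)\xi\in\operatorname{im}h'(\bar x)^{\mathrm T}$. Vectors carry the Euclidean norm, and matrices and tuples of matrices carry the Frobenius norm. We write $\mathcal B(x,\rho)$ for a closed ball, $\partial_b$ for the derivative along $b$, and $V^\dagger=(V^{\mathrm T}V)^{-1}V^{\mathrm T}$ when $V$ has full column rank.

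Section 2 describes the method and proves its convergence. Section 3 treats identification. Section 4 gives sufficient conditions and examples, and Section 5 discusses limitations.

## 2 Euler fitting and its local convergence

Let $\hat h=(1,f,h)$, with $f$ omitted if it is a linear combination of $1,h_1,\dots,h_l$, and let $\mathcal F=\{h,\hat h\}$. Each $F\in\mathcal F$ has $m\le l+2$ linearly independent components. Put $N=2n+l+2$ and fix a *stencil* $w_1,\dots,w_N\in\mathcal B(0,1)$.

Given a ball $\mathcal B(x,\rho)$, let $y_j=x+\rho w_j$. For $F\in\mathcal F$ and a trial point $c\in\mathbb R^n$, let $V_F$ and $W_F(c)$ be the $N\times m$ matrices with rows

$$F(y_j)^{\mathrm T}\qquad\text{and}\qquad\big(F'(y_j)(y_j-c)\big)^{\mathrm T},$$

respectively. If $V_F$ has full column rank, define the *Euler matrix* and the *relative misfit* by

$$\Lambda_F(c)=V_F^\dagger W_F(c),\qquad R_F(c)=(I-V_FV_F^\dagger)\,W_F(c)\,V_F^\dagger. \tag{4}$$

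The last factor in $R_F$ measures the misfit of each combination of components relative to its own size on the sample. Combinations that vanish to high order thus count as much as the others. The tuple $R(c)=(R_F(c))_{F\in\mathcal F}$ is an affine function of $c$.

**Algorithm 1** Choose $x^0\in\mathbb R^n$ and $\rho_0>0$, and set $k=0$.

1. Evaluate $f,h,f',h'$ at the points $x^k+\rho_kw_j$, $j=1,\dots,N$. Stop with failure if some $V_F$ does not have full column rank.
2. Let $x^{k+1}$ be any minimizer of the convex quadratic function $\|R(c)\|^2$ over $c\in\mathcal B(x^k,\rho_k)$.
3. Set $\rho_{k+1}=\rho_k^2/(2\rho_0)$, replace $k$ by $k+1$, and return to step 1.

The radii are $\rho_k=2^{1-2^k}\rho_0$.

Replacing $F$ by $BF$, with $B$ nonsingular, multiplies $V_F$ and $W_F(c)$ on the right by $B^{\mathrm T}$. This leaves $R_F(c)$ unchanged and replaces $\Lambda_F(c)$ by a similar matrix. Hence the subproblems and the spectra of the Euler matrices are invariant under

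$$h\mapsto Bh,\qquad f\mapsto\alpha f+\langle\mu,h\rangle+\beta\qquad(\det B\ne0,\ \alpha\ne0). \tag{5}$$

The following objects are used only in the analysis. The *initial form* of a nonzero analytic function $u$ at $z$ is the nonzero homogeneous term of lowest degree in the Taylor series of $\xi\mapsto u(z+\xi)$. For $F\in\mathcal F$ and $p=0,1,\dots$, let

$$\mathcal D_p(F,z)=\{\mu\in\mathbb R^m\mid\langle\mu,F(z+\xi)\rangle=O(\|\xi\|^p)\text{ as }\xi\to0\}.$$

These subspaces decrease with $p$. By analyticity and linear independence, they are trivial for large $p$. The degeneracy subspace is $\mathcal D_2(h,\bar x)$.

Choose an *adapted basis* $\mu_1,\dots,\mu_m$ of $\mathbb R^m$, meaning that for some integers $0\le p_1\le\dots\le p_m$,

$$\mathcal D_p(F,z)=\operatorname{span}\{\mu_i\mid p_i\ge p\}\quad\text{for all }p.$$

The $p_i$ do not depend on the choice, and we call them the *orders* of $F$ at $z$. The function $u_i=\langle\mu_i,F\rangle$ has an initial form $g_i$ of degree $p_i$. The $g_i$ are linearly independent, since a nontrivial relation among those of degree $p$ would put the corresponding combination of the $\mu_i$ in $\mathcal D_{p+1}(F,z)$. By Taylor's theorem, there are $\delta>0$ and $\gamma\ge0$ such that

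$$|u_i(z+\xi)-g_i(\xi)|\le\gamma\|\xi\|^{p_i+1},\qquad\|u_i'(z+\xi)-g_i'(\xi)\|\le\gamma\|\xi\|^{p_i} \tag{6}$$

for $\|\xi\|\le\delta$, all $i$, and both $F\in\mathcal F$.

Unless another point is specified, we take $z=\bar x$ and keep the adapted bases fixed. The space $\mathcal G(F)=\operatorname{span}\{g_1,\dots,g_m\}$ contains the initial form of every nonzero $\langle\mu,F\rangle$, so it does not depend on the basis. Define the *shift subspace*

$$Z=\{b\in\mathbb R^n\mid\partial_b\,\mathcal G(F)\subset\mathcal G(F)\ \text{ for both }F\in\mathcal F\}.$$

Equivalently, $b\in Z$ if both spaces of polynomials are invariant under all translations along $b$.

Call the stencil *admissible* if, for each $F\in\mathcal F$, each $i$ and each $a\in\mathbb R^n$, no nonzero polynomial in

$$\mathcal Q_{F,i}=\{\partial_bg_i-g\mid b\in\mathbb R^n,\ g\in\mathcal G(F)\}$$

vanishes at all the points $a+w_1,\dots,a+w_N$. The next lemma explains why $N$ need not grow with the orders.

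**Lemma 1** *Almost every stencil is admissible.*

*Proof* Fix $F$ and $i$. The linear space $\mathcal Q_{F,i}$ has dimension at most $n+m$. Consider the semialgebraic set of tuples $(q,a,w_1,\dots,w_N)$ such that $q\in\mathcal Q_{F,i}$ has a unit coefficient vector and $q(a+w_j)=0$ for all $j$.

The pairs $(q,a)$ form a set of dimension at most $2n+m-1\le N-1$. For each pair, every $w_j$ lies in the zero set of a nonzero polynomial, so the fiber has dimension at most $N(n-1)$. The dimension of a semialgebraic set is at most that of the base plus the largest dimension of a fiber, and projections do not increase dimension [2, Chapter 4]. Hence the stencils occurring in these tuples form a semialgebraic set of dimension at most $Nn-1$, which has measure zero. There are finitely many pairs $(F,i)$. □

For $a,b\in\mathbb R^n$, introduce the matrices

$$G=\big(g_i(a+w_j)\big)_{j,i},\qquad G_b=\big((\partial_bg_i)(a+w_j)\big)_{j,i},\qquad\Pi=\operatorname{diag}(p_1,\dots,p_m).$$

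Let $T$ be the nonsingular matrix with columns $\rho^{-p_i}\mu_i$.

**Proposition 1** *Fix $F\in\mathcal F$, a point $z$, and an adapted basis at $z$ satisfying (6). Suppose that $G$ has full column rank whenever $\|a\|\le4$. Then there are $\kappa,M>0$, depending only on the stencil and the $g_i$, with the following property. If*

$$0<\rho\le\delta/5,\qquad\gamma\rho\le\kappa, \tag{7}$$

*and $x=z+\rho a$, $c=z+\rho b$ with $\|a\|\le4$, $\|b\|\le5$, then $V_F$ has full column rank and*

$$\|R_F(c)+(I-GG^\dagger)G_bG^\dagger\|\le M\gamma\rho, \tag{8}$$

$$\|T^{-1}\Lambda_F(c)T-(\Pi-G^\dagger G_b)\|\le M\gamma\rho. \tag{9}$$

*The same constants serve for all forms of the same degrees that are sufficiently close to the $g_i$.*

*Proof* We have $y_j-z=\rho(a+w_j)$, whose norm is at most $\delta$, and $y_j-c=\rho(a+w_j-b)$. By (6) and homogeneity,

$$(V_FT)_{ji}=\rho^{-p_i}u_i(y_j)=g_i(a+w_j)+O(\gamma\rho),$$

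$$(W_F(c)T)_{ji}=\rho^{1-p_i}u_i'(y_j)(a+w_j-b)=g_i'(a+w_j)(a+w_j-b)+O(\gamma\rho).$$

The implied constants depend only on the $p_i$. Euler's identity now gives

$$V_FT=G+O(\gamma\rho),\qquad W_F(c)T=G\Pi-G_b+O(\gamma\rho). \tag{10}$$

As $a$ and $b$ vary, the pairs $(G,G\Pi-G_b)$ form a compact set. Take a compact neighborhood of it consisting of pairs $(X,Y)$ with $X$ of full column rank. On this neighborhood the maps

$$(X,Y)\mapsto(I-XX^\dagger)YX^\dagger,\qquad(X,Y)\mapsto X^\dagger Y$$

are Lipschitz. By (10), it contains $(V_FT,W_F(c)T)$ if $\kappa$ is small, and it still contains both pairs after a small change of the forms.

Since $(V_FT)^\dagger=T^{-1}V_F^\dagger$, the two maps take the values $R_F(c)$ and $T^{-1}\Lambda_F(c)T$ at $(V_FT,W_F(c)T)$. At $(G,G\Pi-G_b)$ their values are $-(I-GG^\dagger)G_bG^\dagger$ and $\Pi-G^\dagger G_b$. This proves (8) and (9). □

The algorithm never computes $T$. Because of invariance, it behaves as if this ideal scaling had been applied.

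**Proposition 2** *Let the stencil be admissible. There are $\kappa,C>0$, depending only on the stencil and the initial forms, such that the following holds. If $\rho$ satisfies (7) and $\bar x\in\mathcal B(x,\rho)$, then $R$ is well defined, and every minimizer $x^+$ of $\|R\|$ over $\mathcal B(x,\rho)$ satisfies*

$$\operatorname{dist}(x^+-\bar x,\,Z)\le C\gamma\rho^2. \tag{11}$$

*Proof* Since $\mathcal G(F)\subset\mathcal Q_{F,i}$, admissibility implies that $G$ has full column rank for every $a$. So Proposition 1 applies at $z=\bar x$. Define the linear map

$$\mathcal L_ab=\big((I-GG^\dagger)G_bG^\dagger\big)_{F\in\mathcal F},$$

and enlarge $M$ so that (8) holds for the whole tuple.

As $G^\dagger G=I$, the equality $\mathcal L_ab=0$ means that every column of $G_b$ lies in $\operatorname{im}G$, for both $F$. In other words, each $\partial_bg_i$ agrees at the points $a+w_j$ with some element of $\mathcal G(F)$. By admissibility, this is equivalent to $\partial_bg_i\in\mathcal G(F)$. Thus $\ker\mathcal L_a=Z$ for every $a$. Continuity and compactness give $\nu>0$ such that

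$$\|\mathcal L_ab\|\ge\nu\operatorname{dist}(b,Z)\qquad(\|a\|\le4,\ b\in\mathbb R^n). \tag{12}$$

Take $a=(x-\bar x)/\rho$ and $b=(x^+-\bar x)/\rho$, so that $\|a\|\le1$ and $\|b\|\le2$. Applying (8) at $c=x^+$ and at $c=\bar x$, we get

$$\nu\operatorname{dist}(b,Z)\le\|R(x^+)\|+M\gamma\rho\le\|R(\bar x)\|+M\gamma\rho\le2M\gamma\rho.$$

This is (11) with $C=2M/\nu$. □

### 2.1 Trivial shift subspace

**Theorem 1** *Let $f$ and $h$ be analytic near the feasible point $\bar x$, with $h_1,\dots,h_l$ linearly independent as functions, and suppose that $Z=\{0\}$. For every admissible stencil, and hence for almost every stencil of $2n+l+2$ points, there are $\kappa,C>0$ with the following property.*

*If $\rho_0$ satisfies (7) and $\|x^0-\bar x\|\le\rho_0$, then Algorithm 1 never fails, and for all $k$*

$$\|x^{k+1}-\bar x\|\le C\gamma\rho_k^2,\qquad\|x^k-\bar x\|\le2^{1-2^k}\rho_0.$$

*In particular, $x^1=\bar x$ if $\gamma=0$. The constants $\kappa$ and $C$ depend only on the stencil and the initial forms. The same stencil and the same $\kappa,C,\gamma,\delta$ serve for all problems obtained by the transformations (5).*

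*Proof* Reduce $\kappa$ in Proposition 2 so that $C\kappa\le1/2$. If $\|x^k-\bar x\|\le\rho_k$, then (11) gives

$$\|x^{k+1}-\bar x\|\le C\gamma\rho_k^2\le\rho_k^2/(2\rho_0)=\rho_{k+1}.$$

The estimates follow by induction. The transformations (5) preserve the linear spans of the components of $h$ and of $\hat h$, so the same functions $u_i$ can be used for the transformed problem. □

The guaranteed radius $\min\{\delta/5,\kappa/\gamma\}$ is governed by the size of the higher-order terms relative to the initial forms. Suppose, for instance, that the data are quadratic and $\bar x$ is stationary. The degenerate combinations of constraints and the functions $L(\cdot,\bar\lambda)-f(\bar x)$ are then exactly homogeneous about $\bar x$. Only the curvature of the regular constraints contributes to $\gamma$.

### 2.2 Manifolds of solutions

A nontrivial $Z$ is harmless if it comes from a manifold of points with the same orders. We assume:

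**(E)** There is a $C^1$ submanifold $\Sigma$ through $\bar x$, with tangent space $Z$ at $\bar x$, along which the orders of $h$ and of $\hat h$ are constant.

A point $z$ is feasible exactly when all orders of $h$ at $z$ are positive. In that case the number of orders equal to $1$ is $\operatorname{rank}h'(z)$ for $h$, and $\operatorname{rank}(f,h)'(z)$ for $\hat h$. So under (E) all points of $\Sigma$ are feasible, and they are stationary if $\bar x$ is.

**Theorem 2** *Keep the assumptions of Theorem 1, with (E) in place of $Z=\{0\}$, and let the stencil be admissible. There is $\varepsilon>0$ such that, if $\rho_0\le\varepsilon$, $\|x^0-\bar x\|\le\varepsilon$, and $\mathcal B(x^0,\rho_0)$ meets $\Sigma$, then Algorithm 1 never fails and converges to some $x^*\in\Sigma$, with*

$$\|x^k-x^*\|\le2^{2-2^k}\rho_0\quad\text{for all }k.$$

*Proof* The subspace $\mathcal D_p(F,z)$ is the kernel of a matrix formed from the derivatives of $F$ of order less than $p$ at $z$. Its dimension is constant on $\Sigma$, so the orthogonal projector onto it is continuous in $z\in\Sigma$. Projecting each $\mu_i$ onto $\mathcal D_{p_i}(F,z)$ therefore gives a continuously varying adapted basis for $z\in\Sigma$ near $\bar x$.

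The corresponding initial forms vary continuously, and Taylor's theorem gives (6) with common $\gamma$ and $\delta$. Hence Proposition 1 holds at all these points with common constants. Let $\mathcal L_{z,a}$ be the map $\mathcal L_a$ built from the forms at $z$. By (12) and continuity,

$$\|\mathcal L_{z,a}b\|\ge\tfrac\nu2\|b\|\qquad(\|a\|\le4,\ b\in Z^\perp) \tag{13}$$

for $z\in\Sigma$ near $\bar x$. Also, near the origin, $\Sigma-\bar x$ is the graph of a map from a neighborhood of $0$ in $Z$ to $Z^\perp$, with Lipschitz constant at most $1$.

Consider one step $x\mapsto x^+$, with $x$ near $\bar x$, $\rho$ small, and some $z\in\Sigma\cap\mathcal B(x,\rho)$. Let $z'$ be the point of this piece of $\Sigma$ with $x^+-z'\in Z^\perp$. Then $\|z'-z\|\le\sqrt2\,\|x^+-z\|\le3\rho$. It follows that $\|x-z'\|\le4\rho$ and $\|x^+-z'\|\le5\rho$. Apply (8) and (13) with base point $z'$, and then (8) with base point $z$:

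$$\frac{\nu}{2\rho}\|x^+-z'\|\le\|R(x^+)\|+M\gamma\rho\le\|R(z)\|+M\gamma\rho\le2M\gamma\rho.$$

For small $\varepsilon$ this gives $\|x^+-z'\|\le\rho^2/(2\rho_0)$, so the next ball meets $\Sigma$ too.

The $k$th step has length at most $\rho_k$, and $\sum_{j\ge k}\rho_j\le2\rho_k$. All iterates thus stay in $\mathcal B(\bar x,3\varepsilon)$, and the argument applies inductively. The sequence converges, with $\|x^k-x^*\|\le2\rho_k$. Its limit lies in $\Sigma$, because $\operatorname{dist}(x^k,\Sigma)\to0$ and $\Sigma$ is closed in a neighborhood of $\bar x$. □

## 3 Identification of the degeneracy subspace

The Euler matrix of a single step reveals the degeneracy even when the step does not locate $\bar x$. No assumption on $Z$ is needed, and $\bar x$ need not be stationary or isolated in any sense.

**Theorem 3** *Let $f$ and $h$ be analytic near the feasible point $\bar x$, with $h_1,\dots,h_l$ linearly independent as functions, and let the stencil be admissible. There are $\kappa,C>0$, depending only on the stencil and the initial forms, with the following property. Let $\rho$ satisfy (7), let $\bar x\in\mathcal B(x,\rho)$, and let $x^+$ minimize $\|R\|$ over this ball. Then for each $F\in\mathcal F$:*

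(a) *The eigenvalues $\theta_1,\dots,\theta_m$ of $\Lambda_F(x^+)$ can be numbered so that*

$$|\theta_i-p_i|\le C\gamma\rho\le1/4.$$

(b) *For each integer $p\ge0$, the invariant subspace of $\Lambda_F(x^+)$ for the eigenvalues with real part above $p-1/2$ has a basis*

$$\mu_i+\sum_{j:\,p_j<p}X_{ji}\,\rho^{\,p_i-p_j}\mu_j\qquad(p_i\ge p), \tag{14}$$

*with $|X_{ji}|\le C$. In particular, the orthogonal projectors onto this subspace and onto $\mathcal D_p(F,\bar x)$ differ by $O(\rho)$ as $\rho\to0$.*

*Proof* Let $b=(x^+-\bar x)/\rho$, and let $b_0$ be its projection onto $Z$. Then $\|b_0\|\le2$, and $\|b-b_0\|=O(\gamma\rho)$ by (11). Since $b_0\in Z$, we can write

$$\partial_{b_0}g_i=\sum_jD_{ji}g_j.$$

The matrix $D$ is bounded, $G_{b_0}=GD$, and by homogeneity $D_{ji}=0$ unless $p_j=p_i-1$. From (9),

$$T^{-1}\Lambda_F(x^+)T=\Pi-D+O(\gamma\rho).$$

The pattern of $D$ gives $\Pi D^s=D^s(\Pi-sI)$ for $s=0,1,\dots$. Hence $S=\exp(-D)$ satisfies $\Pi S=S\Pi+DS$, that is, $(\Pi-D)S=S\Pi$. Both $S$ and $S^{-1}$ are bounded, so

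$$(TS)^{-1}\Lambda_F(x^+)(TS)=\Pi+E,\qquad\|E\|=O(\gamma\rho).$$

For small $\kappa$, Gershgorin's theorem gives (a), including the multiplicities.

To prove (b), call an index $i$ *high* if $p_i\ge p$, and *low* otherwise. Let $J$ consist of the columns of the identity matrix with high indices. Integrate the resolvent of $\Pi+E$ over the circles of radius $1/3$ about the distinct high orders. The resulting spectral projector differs from $JJ^{\mathrm T}$ by $O(\gamma\rho)$. The corresponding invariant subspace of $T^{-1}\Lambda_F(x^+)T$ is therefore spanned by the columns of a matrix $SJ+O(\gamma\rho)$.

The matrix $D$ is block triangular with respect to the low and high indices. Thus $J^{\mathrm T}SJ=\exp(-J^{\mathrm T}DJ)$, which has a bounded inverse. For small $\kappa$, the invariant subspace consequently has a basis

$$e_i+\sum_{j\text{ low}}X_{ji}e_j\qquad(i\text{ high}),$$

where the $e_i$ are coordinate vectors and the $X_{ji}$ are bounded. Multiplying the $i$th vector by $\rho^{p_i}T$ gives (14). Every exponent $p_i-p_j$ in (14) is at least $1$, which proves the last assertion. □

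Taking $F=h$ and $p=2$ gives the following rule: *the rank of $h'(\bar x)$ is the number of eigenvalues of $\Lambda_h(x^+)$ with real part below $3/2$, and the invariant subspace of the other eigenvalues approximates the degeneracy subspace.*

For $F=(1,f,h)$, the same construction approximates

$$\mathcal D_2(F,\bar x)=\{(-\lambda_0f(\bar x),\lambda_0,\lambda)\mid\lambda_0\nabla f(\bar x)+h'(\bar x)^{\mathrm T}\lambda=0\},$$

which describes all Fritz John multipliers at once. Along the iterates of Theorem 1, both subspaces are recovered with error $O(\rho_k)$.

A threshold such as $\sqrt\rho$ on the singular values of $h'(x)$ would also find the rank for small $\rho$. However, how small $\rho$ must be would depend on the scaling of $h$, and the higher orders would not be found. The radius in Theorem 3 is the same for all problems related by (5).

## 4 Sufficient conditions and examples

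By a *generalized Lagrangian* we mean a nonzero function $\lambda_0(f-f(\bar x))+\langle\lambda,h\rangle$ with $\lambda_0\ge0$.

**Proposition 3** *Each of the following conditions implies $Z=\{0\}$.*

(i) *The point $\bar x$ has at least one noncritical multiplier.*

(ii) *Some generalized Lagrangian has an initial form of degree at least $2$ whose restriction to $\ker h'(\bar x)$ has no nonzero stationary point.*

(iii) *For every $\xi\ne0$, the initial form of some generalized Lagrangian is positive at $\xi$.*

(iv) *$\operatorname{rank}h'(\bar x)<l$, and the mapping $(g_1,\dots,g_l)$ of initial forms of $h$ has a surjective derivative at each of its nonzero zeros.*

*Proof* Suppose that $0\ne b\in Z$. We show that all four conditions fail. For a homogeneous polynomial $g$ of degree $p\ge1$,

$$\partial_b^pg=p!\,g(b),\qquad(\partial_b^{p-1}g)(\xi)=(p-1)!\,g'(b)\xi. \tag{15}$$

The space $\mathcal G(h)$ contains no nonzero constants, and its linear forms are exactly $\xi\mapsto\langle\mu,h'(\bar x)\xi\rangle$. It is invariant under $\partial_b$, so (15) gives

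$$g(b)=0,\qquad\nabla g(b)\in\operatorname{im}h'(\bar x)^{\mathrm T} \tag{16}$$

for every homogeneous $g\in\mathcal G(h)$. In particular, $b\in\ker h'(\bar x)$. Moreover, $b$ is a zero of $(g_1,\dots,g_l)$ at which the derivative has rank at most $\operatorname{rank}h'(\bar x)$. So (iv) fails.

Assume next that $\bar x$ is stationary. Then $\mathcal G(\hat h)$ has the same linear forms as $\mathcal G(h)$. By (15), the inclusion in (16) holds for every homogeneous $g\in\mathcal G(\hat h)$ of degree $p\ge1$. The equality holds too, because $p\,g(b)=g'(b)b$ and $b\in\ker h'(\bar x)$. This rules out (ii) and (iii). For any multiplier $\bar\lambda$, the quadratic Taylor term of $L(\cdot,\bar\lambda)-f(\bar x)$ is either zero or its initial form. Applying (16) to this term shows that $\bar\lambda$ is critical, so (i) fails.

Finally, assume that $\bar x$ is not stationary, so that (i) fails trivially. Every generalized Lagrangian with $\lambda_0>0$ then has a linear initial form, and those with $\lambda_0=0$ are covered by (16). Hence (ii) fails. Choose the sign of $b$ so that $f'(\bar x)b\le0$. The initial form of any generalized Lagrangian takes the value $\lambda_0f'(\bar x)b\le0$ at $b$, so (iii) fails. □

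Condition (ii) extends noncriticality to any degree. It holds for a generic form of each degree $p\ge2$, since a form with nonzero discriminant has no nonzero stationary point. Condition (iv) is $p$-regularity [17] of degenerate constraints and involves no assumption on $f$.

Condition (iii) includes the Fritz John second-order sufficient condition with a multiplier depending on the direction. Indeed, that condition supplies the required Lagrangian when $h'(\bar x)\xi=0$ and $f'(\bar x)\xi\le0$. For any other $\xi$, a Lagrangian with a linear initial form serves.

*Example 1* Let $n=l=1$, $f(x)=(x-1)^2/2$ and $h(x)=\epsilon x$ with small $\epsilon>0$. Start iteration (2) at $(x,\lambda)=(1,0)$. Then $\partial L/\partial x$ vanishes at every iterate, so $\|\Phi\|=\epsilon|x|$. As long as $1/2\le x\le1$, we have $\epsilon\le\tau(\epsilon x)^\theta$, and the rank test of [8] returns $P=1$. The primal step is

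$$\xi=-\epsilon^2x/(\epsilon^2+\sigma).$$

For both choices $\sigma=\|\Phi\|$ and $\sigma=1$ used in [8], we get $|\xi|<\epsilon$. Thus stabilized SQP and both subspace-stabilized versions need at least $1/(2\epsilon)$ steps to halve the error.

Algorithm 1, with an admissible stencil, solves this problem in one step from any ball containing $0$, for every $\epsilon$. The same is true for every quadratic program with linear equality constraints and a noncritical multiplier $\bar\lambda$. Indeed, the functions $1$, $h_i$ and $L(\cdot,\bar\lambda)-f(\bar x)$ are homogeneous about $\bar x$, so $\gamma=0$ and $\delta$ is arbitrary.

For $l<n$, this exactness cannot be achieved from first-order data at $n$ or fewer prescribed points. Such points lie in a hyperplane $\{\ell=0\}$, with $\ell$ affine. Take $z$ in the interior of the ball with $\ell(z)\ne0$, and linear constraints that hold on the line $z+\mathbb R\nabla\ell$. The objectives $\|x-z\|^2+t\ell(x)^2$ give the same data for all small $t\ge0$, but have different minimizers in the ball. So for $l<n$, the number $N$ in Theorem 1 is optimal within a factor of three among methods with prescribed sample points.

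*Example 2* The test problem in [8, Example 1] has $n=l=2$, $f(x)=\|x\|^2/2$ and $h(x)=(f(x)-x_2,\ f(x)+x_2)$. The constraints span the same space as $x_2$ and $\|x\|^2$. Hence $\gamma=0$, and $Z=\{0\}$ by (iii). With an admissible stencil, one step from any ball containing $\bar x=0$ returns

$$x^1=0,\qquad\Lambda_h(x^1)=\frac12\begin{pmatrix}3&1\\1&3\end{pmatrix}.$$

The eigenvalues are $1$ and $2$. The eigenvector $(1,1)$ for the eigenvalue $2$ spans the degeneracy subspace.

*Example 3* Let $n=3$, $l=2$, and take integers $p\ge3$ and $q\ge2$. Consider analytic functions

$$h_1=\sin x_3,\qquad h_2=h_1+x_1^p-x_2^p+O(\|x\|^{p+1}),\qquad f=h_1+\|x\|^{2q}+O(\|x\|^{2q+1}).$$

The origin is a strict local minimizer, and its multipliers are given by $\lambda_1+\lambda_2=-1$. The Hessian of the Lagrangian vanishes for each of them. All multipliers are therefore critical, and the results of [3,6,8,19] do not apply. Condition (iii) holds with the function $f-h_1$. Theorem 1 gives R-quadratic convergence with ten first-order evaluations per iteration, for all $p$ and $q$ and without knowledge of either.

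*Example 4* Let $t=x_1^2+x_2^2-1$, $f=t^2+x_3^2$ and $h=tx_3$. The solutions form the circle $t=x_3=0$, on which $h'=0$. The orders are constant along the circle by rotational symmetry. At $(1,0,0)$ the initial forms of $h$ and $f$ are $2\xi_1\xi_3$ and $4\xi_1^2+\xi_3^2$, so $Z$ is the tangent line. Theorem 2 applies.

## 5 Concluding remarks

For analytic constraints, the degeneracy subspace is approximated by a spectral subspace of a computable matrix. The relevant spectral gap tends to at least one as the ball shrinks, whatever the scaling of the problem. When $Z=\{0\}$, the same least-squares fit locates the solution to second order. The method has no dual iterate, so neither attraction to critical multipliers nor over-stabilization can arise. The proofs also apply to the family $\mathcal F=\{h\}$, with $Z$ defined accordingly. This gives a counterpart of Schröder's iteration for systems of equations with unknown and unequal orders of vanishing.

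The results have several limitations.

- They are local, and the initial ball must contain the solution. We have not analyzed a globalization.
- Not every strict minimizer is covered. For $f=x_1^2+x_2^4$ and $h=x_3$, the subspace $Z$ is the $x_2$-axis and (E) fails. Proposition 2 and Theorem 3 still apply, but we make no convergence claim.
- The smoothness assumption is stronger than in [8], although Theorems 1 and 3 use analyticity only to obtain bases with independent initial forms satisfying (6).
- Forming the subproblem directly takes $O((n+l)^4)$ operations. This cost does not depend on the orders, but the constants $\kappa$ and $C$ do.
- The analysis assumes exact arithmetic. A combination of order $p$ has size about $\rho^p$ and may arise by cancellation, so high orders require high precision. We report no numerical experiments.

## References

1. Anitescu, M.: A superlinearly convergent sequential quadratically constrained quadratic programming algorithm for degenerate nonlinear programming. SIAM J. Optim. 12, 949–978 (2002)
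2. van den Dries, L.: Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998)
3. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125, 47–73 (2010)
4. Giusti, M., Yakoubsohn, J.-C.: Numerical approximation of multiple isolated roots of analytic systems. arXiv:1707.06301 (2017)
5. Izmailov, A.F., Solodov, M.V.: Newton-type methods for optimization problems without constraint qualifications. SIAM J. Optim. 15, 210–228 (2004)
6. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. 133, 93–120 (2012)
7. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP 23, 1–26 (2015)
8. Izmailov, A.F., Uskov, E.I.: Subspace-stabilized sequential quadratic programming. Comput. Optim. Appl. 67, 129–154 (2017)
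9. Karapetyants, M., Kolmogorov, V., Zapata, J.: A superlinear arclength endgame for corank-one singular polynomial systems. arXiv:2607.06329 (2026)
10. Klus, S., Nüske, F., Peitz, S., Niemann, J.-H., Clementi, C., Schütte, C.: Data-driven approximation of the Koopman generator: model reduction, system identification, and control. Physica D 406, 132416 (2020)
11. Lee, K., Li, N., Zhi, L.: Two-step Newton's method for deflation-one singular zeros of analytic systems. arXiv:2305.10803 (2023)
12. Leykin, A., Verschelde, J., Zhao, A.: Newton's method with deflation for isolated singularities of polynomial systems. Theoret. Comput. Sci. 359, 111–122 (2006)
13. Reid, A.B., Allsop, J.M., Granser, H., Millett, A.J., Somerton, I.W.: Magnetic interpretation in three dimensions using Euler deconvolution. Geophysics 55, 80–91 (1990)
14. Schröder, E.: Ueber unendlich viele Algorithmen zur Auflösung der Gleichungen. Math. Ann. 2, 317–365 (1870)
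15. Szczepanik, E., Prusińska, A., Tret'yakov, A.: The $p$-factor method for nonlinear optimization. Schedae Informaticae 21 (2012)
16. Thompson, D.T.: EULDPH: a new technique for making computer-assisted depth estimates from magnetic data. Geophysics 47, 31–37 (1982)
17. Tret'yakov, A., Marsden, J.E.: Factor-analysis of nonlinear mappings: $p$-regularity theory. Commun. Pure Appl. Anal. 2, 425–445 (2003)
18. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253–275 (1998)
19. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
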